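# Generalized Linear Bellman Completeness Suffices for Efficient Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman completeness is the condition under which the regressions solved by value iteration are well-specified. For linear value functions, it has recently been shown to permit computationally efficient online reinforcement learning. We study *generalized linear* value functions $\sigma(\langle\theta,\phi(x,a)\rangle)$, such as logistic and exponential models. For these, known algorithms either solve nonconvex problems or require completeness to hold even after exploration bonuses are added.

We give polynomial-time algorithms under Bellman completeness and the coefficient bound used in the linear case. They allow stochastic transitions and any finite number of actions. The first handles every analytic link on a countable state space, and needs completeness only for parameters in an arbitrarily small neighborhood of zero. The second handles arbitrary state spaces when the link has nonzero curvature. It computes a set of policies that covers the second moments of the features under every policy, a task that can take exponentially many samples in the linear case.

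## 1 Introduction

In *reinforcement learning (RL)*, an agent acts for $H$ steps in an unknown Markov decision process (MDP) and seeks a policy with nearly maximal expected reward. When the states are too many to enumerate, the usual remedy is to approximate value functions within a class $\mathcal F$. Efficient regression over $\mathcal F$ is a natural prerequisite for this approach. One would like to know what else is needed for efficient RL.

**Value iteration and Bellman completeness.** Value iteration works backwards from step $H$. At step $h$ it fits $f_h\in\mathcal F$ to the labels $r_h+\max_a f_{h+1}(x_{h+1},a)$. The class is *Bellman complete* if the conditional mean of these labels lies in $\mathcal F$ whenever $f_{h+1}$ does. Under this condition, value iteration succeeds on sufficiently exploratory data [MS08].

The basic nonlinear class with efficient regression is the *generalized linear model*
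$$f_h(x,a)=\sigma(\langle\theta,\phi_h(x,a)\rangle),$$
where $\phi_h$ is a known feature map into $\mathbb R^d$ and $\sigma$ is a known increasing *link* [KKKS11]. The logistic link models probabilities of success. The exponential link models multiplicative and risk-sensitive objectives.

### 1.1 Exploration and generalized linear Bellman completeness

An online learner has to collect its own exploratory data. For Bellman complete generalized linear models, polynomially many episodes suffice [DKL+21, JLM21], but those algorithms optimize over nonconvex confidence sets. Wang, Wang, Du and Krishnamurthy [WWDK21] gave an efficient algorithm under *optimistic closure*, which also constrains the backups of truncated functions with bonuses. They asked whether that assumption can be weakened.

**Question 1.1.** *Can an $\epsilon$-optimal policy be learned in polynomial time when a generalized linear class is Bellman complete?*

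For the identity link, this question has a long history. Efficient algorithms were found for linear MDPs [JYWJ20], under reachability [ZLKB20], and for deterministic transitions [WSKS24, MRO26]. Golowich and Moitra [GM24] treated general transitions under a coefficient bound, with complexity exponential in the number $A$ of actions. Fan [Fan26] recently obtained polynomial dependence on $A$.

The last two results use linearity in two ways.

1. *Bonuses.* They add large, specially designed bonuses to the rewards, and rely on the value class being a vector space. A generalized linear class is not closed under addition or scaling, and its range may be bounded.
2. *Rollouts.* They regress on returns of greedy policies, whose values are linear by a lemma of [GM24]. For nonlinear links, the corresponding statement is false in general (Proposition A.1).

#### 1.1.1 Main results

We answer Question 1.1 in two complementary settings. Below, $B$ is the coefficient bound of [GM24]. The link and the ranges of values and total rewards are held fixed; the formal statements give the dependence on them.

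**Theorem 1.2** (Informal version of Theorem 5.2). *Let $\sigma$ be any analytic link, and let the state space be countable. Suppose Bellman completeness holds for all parameters in some neighborhood of zero. Then an $\epsilon$-optimal policy can be learned with $\mathrm{poly}(H,d,A,B,1/\epsilon)$ episodes and time.*

This covers the logistic, probit, exponential, softplus and hyperbolic tangent links. The size of the neighborhood does not enter the bound. We do not even assume that the optimal value function lies in the class; this is a consequence.

**Theorem 1.3** (Informal version of Theorem 5.4). *Let the state space be arbitrary, let rewards before the last step be $O(1/H)$, and let $\sigma$ be a $C^3$ link with $\sigma''(0)\ne0$. Suppose Bellman completeness holds for known convex parameter sets. Then an $\epsilon$-optimal policy can be learned with $\mathrm{poly}(H,d,A,B,1/\epsilon)$ episodes and time.*

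If the model has an intercept, the curvature may occur at a point other than zero, so Theorem 1.3 also applies to logistic models. As an application of Theorem 1.2, we obtain an efficient algorithm for entropic risk, both risk-averse and risk-seeking (Corollary 5.5).

**Proof idea.** Golowich and Moitra observed that linearity of Bellman backups survives limits and derivatives. We apply this idea to the nonlinear completeness identity. Its first derivative at zero shows that the dynamics are *linear* Bellman complete after an observable reweighting. We can therefore explore using the algorithm of [Fan26] as a subroutine.

This exploration controls only expected features, which do not determine the expectation of a nonlinear function. Our main work is to close that gap. On countable state spaces, derivatives of all orders show that every greedy policy has a generalized linear value. On general state spaces, the second derivative shows that covering means also covers second moments.

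**Limitations.** We require exact completeness, and the coefficient bound is not needed in [WWDK21]. Rewards before the last step are deterministic, as all rewards are in [GM24]. The complexity is exponential in their total times the curvature of the link; this factor disappears when the only reward is terminal. We do not treat nonsmooth links, or links with $\sigma''(0)=0$ and no intercept on uncountable state spaces. We have not optimized exponents.

**Organization of the paper.** Section 2 gives definitions and Section 3 outlines the argument. Section 4 proves the structural results, and Section 5 analyzes the algorithm. Section 6 collects standard lemmas. Appendix A gives two counterexamples.

## 2 Preliminaries

An MDP $M$ has horizon $H$, a measurable state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, transition kernels $P_h$, and a fixed initial distribution. For $h<H$ the reward is a deterministic function $r_h(x,a)$. The reward at step $H$ may be random, with mean $r_H(x,a)$.

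Policies may be randomized and depend on the history. We write $\mathbb E^\pi$ for expectation under $\pi$ and $J(\pi)$ for its expected total reward. For a Markov policy, $Q_h^\pi$ denotes its action-value function. We fix an optimal policy $\pi^\star$.

### 2.1 The online learning problem

The learner runs episodes from the initial distribution and observes states and rewards. It can evaluate the features at states it visits. With probability at least $1-\delta$, it must return $\hat\pi$ with $J(\hat\pi)\ge J(\pi^\star)-\epsilon$. Running time counts arithmetic operations and evaluations of $\phi_h$, $\sigma$, $\sigma'$ and $\sigma^{-1}$.

### 2.2 Function approximation

A *link* is a $C^2$ function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'>0$. Write $g=\sigma^{-1}$, which is defined on the open interval $\sigma(\mathbb R)$. Set
$$m_{h,\theta}(x)=\max_a\langle\theta,\phi_h(x,a)\rangle,\qquad (\mathcal T_h\theta)(x,a)=r_h(x,a)+\mathbb E_{x'\sim P_h(x,a)}\,\sigma(m_{h+1,\theta}(x')).$$

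**Definition 2.1** (Completeness). Suppose $r_H=\sigma(\langle\theta^{\mathsf r},\phi_H\rangle)$ for some $\theta^{\mathsf r}$.

- $M$ is *locally complete* if, for every $h<H$ and every $\theta$ in some neighborhood of zero, $\mathcal T_h\theta=\sigma(\langle\theta',\phi_h\rangle)$ for some $\theta'$.
- Let $\Theta_1,\dots,\Theta_H$ be closed convex sets with zero in their interiors. $M$ is *complete for $(\Theta_h)$* if $\theta^{\mathsf r}\in\Theta_H$ and every $\theta\in\Theta_{h+1}$ has such a $\theta'$ in $\Theta_h$.

The second condition is the usual one, and it implies the first.

**Assumption 2.2** (Boundedness). There are known $B,L\ge1$ and $\rho\ge0$ such that:

1. $\|\phi_h(x,a)\|_2\le1$ for all $h,x,a$.
2. If $|\langle\theta,\phi_h(x,a)\rangle|\le1$ for all $x,a$, then $\|\theta\|_2\le B$.
3. Rewards before step $H$ are nonnegative and sum to at most $\rho$ on every trajectory, wherever it starts. Formally, there are measurable $\rho_h:\mathcal X\to[0,\rho]$ with $r_h(x,a)+\rho_{h+1}(x')\le\rho_h(x)$ almost surely for $x'\sim P_h(x,a)$.
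4. $\sigma(0)$ and all values of $r_H$ lie in $[\sigma(-L),\,\sigma(L)-\rho]$.

This assumption is in force throughout. Its first two items are from [GM24]. Put
$$I=\sigma([-L,L]),\qquad \lambda=\max_I|g''/g'|.$$
Let $\Lambda\ge2$ be a known upper bound on $L$, on $e^{\lambda\rho}$, on the magnitude of the final reward, and on $|\sigma|$, $\sigma'$ and $1/\sigma'$ over $[-L,L]$. For a fixed link and fixed ranges, $\Lambda$ is a constant.

**Examples.** Any deterministic linear Bellman complete system, with a single terminal reward of mean $\sigma(\langle\theta^{\mathsf r},\phi_H\rangle)$, is locally complete for every link.

For a stochastic example, let the state be $(s,z)$, with $s$ in a finite set and $z\in\mathbb Z^n$. Action $a$ draws $(s',\xi)$ from an unknown law depending on $(h,s,a)$, with $\|\xi\|_1\le1$, and leads to $(s',z+\xi)$. The features $(e_{s,a},z/H)/\sqrt2$ are locally complete for $\sigma=\exp$. The possible terminal rewards $e^{\langle\theta,z\rangle/H}$ span all functions of $z$, so representing them linearly can require dimension $2^{\min\{n,H-1\}}$.

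### 2.3 Linear functions and linear policies

Let $\mathcal L_h$ be the space of functions $\langle\theta,\phi_h(\cdot,\cdot)\rangle$. A *relation* is a finite family $(c_j,x_j,a_j)$ with $\sum_jc_j\phi_h(x_j,a_j)=0$. By linear algebra,
$$f\in\mathcal L_h\quad\Longleftrightarrow\quad\sum_jc_jf(x_j,a_j)=0\ \text{ for every relation.}\tag{1}$$
In particular, $\mathcal L_h$ is closed under pointwise limits.

The rule $\pi_{h,w}$ maximizes $\langle w,\phi_h(x,a)\rangle$ over $a$. As in [Fan26], ties go to the lexicographically largest feature vector, and then to the first action. A *linear policy* is a sequence of such rules.

## 3 Technical overview

### 3.1 Prior work: the linear case

We use the following result as a black box.

**Theorem 3.1** ([Fan26, Theorem 1.1]). *Consider an MDP with $A$ actions, features of norm at most $1$, and rewards in $[-1,1]$ with linear means. Suppose that $\mathbb E_{x'\sim P_h(x,a)}m_{h+1,v}(x')$ is linear in $\phi_h(x,a)$ for all $v$ and $h<H$. Suppose also that every linear function bounded by $1$ has a coefficient vector of norm at most $B$. Then an online algorithm returns an $\epsilon$-optimal policy with probability $1-\delta$, using $\widetilde O(H^{13}B^{10}d^{17}/\epsilon^2)$ episodes and $\mathrm{poly}(H,d,A,B,1/\epsilon,\log(1/\delta))$ time.*

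### 3.2 Exploring with small value functions

Large bonuses leave the class, so we use very small parameters instead. Scaling a parameter toward zero preserves its greedy policy and makes the link linear to first order. The reward, however, moves the backup to a point where the link has a different slope. The resulting linear identity therefore carries a factor $\kappa_h(x,a)$.

This factor is a function of the observed reward. We multiply the features by the running product of these factors and obtain a linear Bellman complete MDP that we can simulate. Theorem 3.1 then yields a *spanner*: a few policies whose weighted mean features control those of every policy.

### 3.3 From mean features to nonlinear values

A spanner may miss a direction in which the feature is large but has mean zero. With a nonlinear link, that direction can affect values. We give two remedies.

The first is to regress on complete returns, as in policy search by dynamic programming (PSDP) [BKSN03]. Errors then matter only through differences between actions, which the spanner controls. The difficulty is to show that this regression is well-specified. Completeness evaluates a parameter only under its own greedy policy, and we must separate the two roles. On a countable state space, the greedy policy changes only by jumps, and jumps are invisible to derivatives taken almost everywhere. We can thus differentiate to every order with the policy frozen, and then use analyticity.

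The second remedy uses curvature. With terminal rewards only, the second-order term of the backup is a nonzero multiple of the conditional variance of the next value. This is the classical expansion of a certainty equivalent [Pra64]. Completeness makes that variance a linear function of the features, so the spanner controls it. A martingale argument then bounds second moments under every policy.

## 4 Linear structure in complete classes

Throughout this section, $M$ is locally complete.

### 4.1 The first two derivatives

For $h<H$, define
$$\kappa_h(x,a)=\sigma'(0)\,g'\big(\sigma(0)+r_h(x,a)\big).$$
Since $\sigma'(0)g'(\sigma(0))=1$, we have $|\log\kappa_h|\le\lambda r_h$. Let $\chi=(\sigma''/\sigma')\circ g$. When $\sigma''(0)\neq0$, also define
$$\alpha_h(x,a)=\frac{\chi(\sigma(0)+r_h(x,a))}{\chi(\sigma(0))}.$$

**Lemma 4.1.** *Fix $h<H$ and $v\in\mathbb R^d$, and write $m=m_{h+1,v}(x')$ for $x'\sim P_h(x,a)$. Then*
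$$q:=\kappa_h\,\mathbb E[m]\in\mathcal L_h.$$
*If $\sigma''(0)\ne0$, then also $\kappa_h\,\mathbb E[m^2]-\alpha_hq^2\in\mathcal L_h$.*

*Proof.* For small $t\ge0$, completeness at $tv$ gives
$$F_t:=g\big(r_h+\mathbb E\,\sigma(tm)\big)\in\mathcal L_h.$$
The first and second right derivatives at $t=0$ are pointwise limits of linear combinations of the $F_t$. They therefore belong to $\mathcal L_h$.

Since $m$ is bounded, we may differentiate under the expectation. The first derivative is $q$. With $y=\sigma(0)+r_h$ and $g''=-\chi\cdot(g')^2$, the second is
$$g'(y)\sigma''(0)\mathbb E[m^2]+g''(y)\sigma'(0)^2(\mathbb E[m])^2=\chi(\sigma(0))\,\kappa_h\mathbb E[m^2]-\chi(y)\,q^2.$$
Divide by $\chi(\sigma(0))$. ∎

### 4.2 The weighted MDP

Along a trajectory, set $W_1=1$ and $W_{h+1}=\kappa_h(x_h,a_h)W_h$. Assumption 2.2(3) gives
$$\Lambda^{-1}\le W_h\le\Lambda.\tag{2}$$
Inside expectations, we abbreviate $\phi_h(x_h,a_h)$ to $\phi_h$. Define
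$$\mu_h(\pi)=\Lambda^{-1}\mathbb E^\pi[W_h\phi_h].$$

**Lemma 4.2.** *Given $h$, $\xi>0$ and $u$ with $\|u\|_2\le1$, one can find a policy maximizing $\langle u,\mu_h(\pi)\rangle$ to within $\xi$, with probability $1-\delta$. The cost is $\mathrm{poly}(H,d,A,B,\Lambda,1/\xi,\log(1/\delta))$ episodes and time.*

*Proof.* Form an MDP whose states at step $j$ are the pairs $(x,W)$ with $|\log W|\le\lambda(\rho-\rho_j(x))$. It starts at $(x_1,1)$. Action $a$ leads from $(x,W)$ to $(x',\kappa_j(x,a)W)$, which is again a state by Assumption 2.2(3). We can simulate this MDP, because $\kappa_j$ is determined by the observed reward.

Give it the features $\tilde\phi_j=\Lambda^{-1}W\phi_j$, which have norm at most $1$. The backup of $\max_a\langle v,\tilde\phi_{j+1}\rangle$ is
$$\Lambda^{-1}W\kappa_j\,\mathbb E[m_{j+1,v}(x')],$$
which is linear in $\tilde\phi_j$ by Lemma 4.1. Every $(x,1)$ is a state, so the coefficient bound holds with constant $B\Lambda$.

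Apply Theorem 3.1 with reward $\langle u,\tilde\phi_h\rangle$ at step $h$ and zero at all other steps. ∎

### 4.3 Values of linear policies

The next lemma separates the parameter that selects actions from the parameter that evaluates them.

**Lemma 4.3.** *Suppose $\mathcal X$ is countable and $\sigma$ is real-analytic. Fix $h<H$ and put $z_v(x)=\phi_{h+1}(x,\pi_{h+1,v}(x))$. There is an open ball $U$ about zero such that, for all $w\in\mathbb R^d$ and $u\in U$,*
$$g\Big(r_h+\mathbb E_{x'\sim P_h}\,\sigma(\langle u,z_w(x')\rangle)\Big)\in\mathcal L_h.$$

*Proof.* Choose $U$ so small that completeness holds on $U$ and the arguments of $g$ above stay in a compact subset of $\sigma(\mathbb R)$. This is possible because $\sigma(0)+[0,\rho]\subseteq I$.

Fix a relation $(c_j,x_j,a_j)$. Write $p_j=P_h(x_j,a_j)$ and $p=\sum_jp_j$. For $v\in\mathbb R^d$ and $u\in U$, let
$$G(v,u)=\sum_jc_j\,g\Big(r_h(x_j,a_j)+\mathbb E_{x'\sim p_j}\,\sigma(\langle u,z_v(x')\rangle)\Big).$$
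By (1), it suffices to show that $G$ vanishes identically.

For a multi-index $k$, let $G_k=\partial_u^kG$. We use three facts.

- $G(v,v)=0$ for $v\in U$, by completeness.
- $G(v,\cdot)$ is real-analytic. Indeed, the features are bounded, and $\sigma$ extends holomorphically to a neighborhood of each compact interval.
- For each $k$ there is a constant $C_k$ such that
$$|G_k(v,u)-G_k(v',u)|\le C_k\,p\{x:z_v(x)\ne z_{v'}(x)\}.\tag{3}$$
This holds because, by the chain rule, $G_k$ is a fixed smooth function of finitely many expectations of bounded functions of $(u,z_v)$.

**Step 1: the policy changes only by jumps.** A *wall of $x$* is a hyperplane through zero orthogonal to a nonzero difference $\phi_{h+1}(x,a)-\phi_{h+1}(x,a')$. There are countably many walls in total.

Fix a coordinate $i$. Almost every line parallel to $e_i$ is contained in no wall. Such a line meets the walls of a given $x$ in at most $A^2$ points, and $z_v(x)$ is constant on each interval that avoids those points. Place mass $p(x)$ at each of them and sum over $x$.

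The result is a finite, purely atomic measure on the line. It is singular with respect to Lebesgue measure, so its density is zero almost everywhere. Hence, for almost every $v$ on the line,
$$p\{x:z_{v+te_i}(x)\ne z_v(x)\}=o(|t|)\qquad(t\to0).\tag{4}$$

**Step 2: all derivatives vanish on the diagonal.** We show by induction on $k$ that $G_k(v,v)=0$ for almost every $v\in U$. The case $k=0$ is the first fact above.

Assume the claim for $k$ and fix $i$. By Fubini's theorem, on almost every line parallel to $e_i$, both (4) and $G_k(v,v)=0$ hold at almost every point in $U$. Take such a point $v$. Choose nonzero $t_n\to0$ so that $v_n=v+t_ne_i$ also satisfies $G_k(v_n,v_n)=0$. By (3) and (4),
$$G_k(v,v_n)-G_k(v,v)=G_k(v,v_n)-G_k(v_n,v_n)=o(|t_n|).$$
Dividing by $t_n$ gives $G_{k+e_i}(v,v)=0$. Thus the Borel set on which $G_{k+e_i}(v,v)\ne0$ meets almost every line in a null set. This completes the induction.

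There are countably many multi-indices. So for almost every $v\in U$, the analytic function $G(v,\cdot)$ has zero Taylor series at $v$, and therefore vanishes on all of $U$. Call such a $v$ *good*.

**Step 3: arbitrary $w$.** Let $S\subseteq\mathcal X$ be finite. For small $\zeta>0$, the vector $w+\sum_i\zeta^ie_i$ has $z_w(x)$ as its unique maximizing feature at every $x\in S$. The set of $v$ with $z_v=z_w$ on $S$ therefore contains a nonempty open cone, and hence a good point.

By (3), $|G(w,u)|\le C_0\,p(\mathcal X\setminus S)$ for every $u\in U$. Let $S$ increase to $\mathcal X$. ∎

**Corollary 4.4.** *Suppose $\mathcal X$ is countable and $\sigma$ is real-analytic. For every linear policy $\pi$ and every $h$, there is $w_h^\pi$ with*
$$Q_h^\pi=\sigma(\langle w_h^\pi,\phi_h\rangle),\qquad|\langle w_h^\pi,\phi_h\rangle|\le L,\qquad\|w_h^\pi\|_2\le BL.$$

*Proof.* By Assumption 2.2,
$$\sigma(-L)\le Q_h^\pi(x,a)\le\sigma(L)-\rho+\rho_h(x).\tag{5}$$
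The two bounds therefore follow from the representation, which we prove by backward induction. The case $h=H$ is part of Definition 2.1.

Let $u=w_{h+1}^\pi$ and $\pi_{h+1}=\pi_{h+1,w}$. For $s\in[0,1]$, define
$$y_s(x,a)=r_h(x,a)+\mathbb E_{x'\sim P_h(x,a)}\,\sigma(s\langle u,z_w(x')\rangle).$$
The integrand lies between $\sigma(0)$ and $Q_{h+1}^\pi(x',\pi_{h+1}(x'))$. By (5) and Assumption 2.2, it follows that $y_s(x,a)\in I$.

Hence, for any relation, $s\mapsto\sum_jc_j\,g(y_s(x_j,a_j))$ is analytic on a neighborhood of $[0,1]$. It vanishes for small $s$ by Lemma 4.3, so it vanishes at $s=1$. Since $y_1=Q_h^\pi$, (1) gives $g(Q_h^\pi)\in\mathcal L_h$. ∎

The analytic continuation is used only to prove an exact identity. The algorithm never performs it, which is why the radius of $U$ has no effect on the complexity.

## 5 The algorithm

Algorithm 1 takes an accuracy parameter $\eta\in(0,1)$ and has two options for fitting values.

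> **Algorithm 1.**
>
> 1. Compute the set $\Psi$ of Lemma 5.1, and let $N=|\Psi|$.
> 2. For $h=H,\dots,1$:
>    - Collect $n$ labeled samples of $\phi_h$. For each, draw $\pi\in\Psi$ uniformly and proceed as follows.
>      - **Option P (policy search).** Follow $\pi$ for $h-1$ steps, take a uniformly random action, and then follow $\hat\pi_{h+1},\dots,\hat\pi_H$. The label is the total reward from step $h$ onward.
>      - **Option V (value iteration).** Follow $\pi$. The label is $r_h+\sigma(m_{h+1,\hat w_{h+1}}(x_{h+1}))$, or the final reward if $h=H$.
>    - Fit $\hat w_h$ by Lemma 6.1, over the ball of radius $BL$ in Option P and over $\Theta_h$ in Option V.
>    - Set $\hat\pi_h=\pi_{h,\hat w_h}$.
> 3. Return $\hat\pi$.

We choose $n$ so that each well-specified regression has mean squared error at most $(\eta/N)^2$ in Lemma 6.1, with failure probability at most $\delta/(2H)$. A polynomial $n$ suffices.

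### 5.1 Computing a spanner

The following determinant argument is in the spirit of barycentric spanners [AK08] and their use in RL [MBFR23].

**Lemma 5.1.** *With probability $1-\delta/2$ and at cost $\mathrm{poly}(H,d,A,B,\Lambda,1/\eta,\log(1/\delta))$, one can compute a nonempty set $\Psi$ of $O(Hd\log(d\Lambda/\eta))$ policies such that, for all $h$, $u$ and $\pi$,*
$$\big|\mathbb E^\pi[W_h\langle u,\phi_h\rangle]\big|\le3\sqrt d\sum_{\pi'\in\Psi}\big|\mathbb E^{\pi'}[W_h\langle u,\phi_h\rangle]\big|+\eta\|u\|_2.\tag{6}$$

*Proof.* Fix $h$ and $\xi\in(0,1)$. Maintain a list of policies $\pi_1,\dots,\pi_\ell$, initially empty, with empirical means $\hat\mu_j$ within distance $\xi$ of $\mu_h(\pi_j)$. Let
$$\Sigma=\xi^2I_d+\sum_j\hat\mu_j\hat\mu_j^\top,$$
and factor $\Sigma^{-1}=\sum_{i=1}^df_if_i^\top$. Note that $\|\xi f_i\|_2\le1$.

Apply Lemma 4.2 with accuracy $\xi$ to each of the vectors $\pm\xi f_i$. For each returned policy, compute an empirical mean $\hat\mu$ to accuracy $\xi$. If some returned policy has $|\langle f_i,\hat\mu\rangle|\ge1$, append it to the list and repeat. Otherwise stop.

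Each addition at least doubles $\det\Sigma$. Since $\|\hat\mu_j\|_2\le1$, we get $2^\ell\le(1+\ell/\xi^2)^d$, so $\ell=O(d\log(2d/\xi))$.

At termination, every policy satisfies $|\langle f_i,\mu_h(\pi)\rangle|\le3$ for all $i$: the threshold, the optimization error and the estimation error each contribute at most $1$. Thus $\|\mu_h(\pi)\|_{\Sigma^{-1}}\le3\sqrt d$, and
$$|\langle u,\mu_h(\pi)\rangle|\le3\sqrt d\,\|u\|_\Sigma\le3\sqrt d\Big(\sum_j|\langle u,\mu_h(\pi_j)\rangle|+(\ell+1)\xi\|u\|_2\Big).$$

Take $\xi=(\eta/(d\Lambda))^C$, with $C$ a large enough constant that $3\Lambda\sqrt d(\ell+1)\xi\le\eta$. Multiplying by $\Lambda$ gives (6). Let $\Psi$ be the union of the $H$ lists and one arbitrary policy. A union bound over the polynomially many calls gives the stated probability. ∎

### 5.2 Countable state spaces

**Theorem 5.2.** *Suppose $\mathcal X$ is countable, $\sigma$ is real-analytic, and $M$ is locally complete. For a suitable $\eta$, Algorithm 1 with Option P returns an $\epsilon$-optimal policy with probability $1-\delta$. It uses $\mathrm{poly}(H,d,A,B,\Lambda,1/\epsilon,\log(1/\delta))$ episodes and time.*

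*Proof.* The rules $\hat\pi_{h+1},\dots,\hat\pi_H$ are fixed before the samples for step $h$ are drawn. By Corollary 4.4, that regression is well-specified with parameter $w_h:=w_h^{\hat\pi}$. Condition on the success of Lemma 5.1 and of all regressions.

Let $v_h=w_h-\hat w_h$, so that $\|v_h\|_2\le2B\Lambda$. Define
$$\Delta_h(x)=m_{h,v_h}(x)+m_{h,-v_h}(x)=\max_{a,a'}\langle v_h,\phi_h(x,a)-\phi_h(x,a')\rangle\in[0,4B\Lambda].$$
Since $\hat\pi_h$ is greedy for $\hat w_h$, every action $a$ satisfies
$$\langle w_h,\phi_h(x,a)-\phi_h(x,\hat\pi_h(x))\rangle\le\Delta_h(x).$$
The link is increasing and $\Lambda$-Lipschitz on $[-L,L]$, so Lemma 6.2(1) gives
$$J(\pi^\star)-J(\hat\pi)\le\Lambda\sum_h\mathbb E^{\pi^\star}\Delta_h(x_h).\tag{7}$$

We first bound $\Delta_h$ under the policies in $\Psi$. We have $\Delta_h(x)^2\le4\sum_a\langle v_h,\phi_h(x,a)\rangle^2$. The regression uses a uniform policy and a uniform action, so its guarantee implies
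$$\sum_{\pi'\in\Psi}\mathbb E^{\pi'}\Delta_h(x_h)\le2\sqrt A\,\eta.\tag{8}$$
This also bounds $\mathbb E^{\pi^\star}\Delta_1(x_1)$, because the law of $x_1$ does not depend on the policy.

For $h\ge2$, Lemma 4.1 provides $b$ with
$$\langle b,\phi_{h-1}(x,a)\rangle=\kappa_{h-1}(x,a)\,\mathbb E_{x'\sim P_{h-1}(x,a)}\Delta_h(x').$$
Assumption 2.2(2) gives $\|b\|_2\le4B^2\Lambda^2$. Moreover, $\mathbb E^\pi[W_{h-1}\langle b,\phi_{h-1}\rangle]=\mathbb E^\pi[W_h\Delta_h(x_h)]$ for every $\pi$. Combining (2), (6) and (8),
$$\mathbb E^{\pi^\star}\Delta_h(x_h)\le\Lambda\big(6\Lambda\sqrt{dA}\,\eta+4B^2\Lambda^2\eta\big).$$
By (7), the suboptimality is at most $10HB^2\Lambda^4\sqrt{dA}\,\eta$. Choose $\eta$ to make this equal to $\epsilon$. ∎

### 5.3 General state spaces

In this subsection, $\sigma$ is $C^3$ with $\sigma''(0)\ne0$, and $r_h\le\rho/H$ for $h<H$. Set
$$\lambda'=\frac{\max_I|\chi'|}{|\chi(\sigma(0))|},$$
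and enlarge $\Lambda$ so that $\Lambda\ge e^{\lambda'\rho}$. Then
$$\kappa_h\le\Lambda^{1/H},\qquad|\alpha_h|\le1+\lambda'\rho/H\le\Lambda^{1/H}.\tag{9}$$
If the only reward is terminal, then $\rho=0$, and the size of $\sigma''(0)$ does not affect any bound.

The next lemma says that a direction which is small under $\Psi$ is small in mean square under every policy.

**Lemma 5.3** (The spanner is a policy cover). *Suppose $M$ is locally complete and $\Psi$ satisfies (6). Let $k\in[H]$ and $\|u\|_2\le1$. If $\mathbb E^{\pi'}|\langle u,\phi_k\rangle|\le\eta$ for all $\pi'\in\Psi$, then*
$$\sup_\pi\mathbb E^\pi\langle u,\phi_k\rangle^2\le148\,HdN^2B\Lambda^5\eta.$$

*Proof.* Put $u_k=u$. Using Lemma 4.1, define $u_h$ for $h<k$ by
$$\langle u_h,\phi_h(x,a)\rangle=\kappa_h(x,a)\,\mathbb E_{x'\sim P_h(x,a)}m_{h+1,u_{h+1}}(x').$$
Along a trajectory, write
$$q_h=\langle u_h,\phi_h\rangle,\qquad m_h=m_{h,u_h}(x_h),\qquad D_h=m_h-q_h\ge0.$$
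By (9), $|q_h|,|m_h|\le\Lambda$ at all states and actions.

Let $\mathscr H_h$ be the history through $a_h$. We have $W_hq_h=\mathbb E[W_{h+1}m_{h+1}\mid\mathscr H_h]$. Iterating gives, for every $\pi$,
$$W_hq_h=\mathbb E^\pi\Big[W_kq_k+\sum_{j=h+1}^kW_jD_j\,\Big|\,\mathscr H_h\Big],\qquad\mathbb E\,m_1=\mathbb E^\pi\Big[W_kq_k+\sum_{j=1}^kW_jD_j\Big].\tag{10}$$

**Step 1: the gaps are small under every policy.** Let $\eta_1=4\sqrt dN\Lambda\eta$. By (2), (6) and the hypothesis, $|\mathbb E^\pi[W_kq_k]|\le\eta_1$ for all $\pi$.

The policy that is greedy for $(u_h)$ has all gaps $D_j$ equal to zero. Applying (10) to it gives $|\mathbb E\,m_1|\le\eta_1$. Applying (10) to an arbitrary policy then gives
$$\mathbb E^\pi\sum_{j\le k}W_jD_j\le2\eta_1.\tag{11}$$

**Step 2: the values are small under $\Psi$.** Let $\pi'\in\Psi$. By (10) and (11), both $\mathbb E^{\pi'}[W_h|q_h|]$ and $\mathbb E^{\pi'}[W_h|m_h|]$ are at most $\Lambda\eta+2\eta_1\le3\eta_1$. Hence
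$$\mathbb E^{\pi'}[W_hq_h^2],\ \ \mathbb E^{\pi'}[W_hm_h^2]\ \le\ 3\Lambda\eta_1.\tag{12}$$

**Step 3: the second-order terms are small under every policy.** For $h<k$, let
$$Z_h=\kappa_h\,\mathbb E[m_{h+1}^2\mid x_h,a_h]-\alpha_hq_h^2.$$
By Lemma 4.1, $Z_h$ is linear in $\phi_h$. It is bounded by $2\Lambda^3$, so its coefficient vector has norm at most $2B\Lambda^3$. For every $\pi$,
$$\mathbb E^\pi[W_hZ_h]=\mathbb E^\pi[W_{h+1}m_{h+1}^2]-\mathbb E^\pi[\alpha_hW_hq_h^2].\tag{13}$$
For policies in $\Psi$, (12) bounds the absolute value of (13) by $6\Lambda^2\eta_1$. By (6), every policy therefore satisfies
$$|\mathbb E^\pi[W_hZ_h]|\le18\sqrt dN\Lambda^2\eta_1+2B\Lambda^3\eta\le\eta_2:=74\,dN^2B\Lambda^3\eta.\tag{14}$$

**Step 4: summing over steps.** Fix $\pi$ and put $S_h=\mathbb E^\pi[W_hq_h^2]$. Since $q_h^2\le m_h^2+2\Lambda D_h$, (11) gives
$$S_h\le\mathbb E^\pi[W_hm_h^2]+4\Lambda\eta_1.$$
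The law of $m_1$ does not depend on the policy, so (12) yields $S_1\le7\Lambda\eta_1\le\eta_2$. By (9), (13) and (14),
$$S_{h+1}\le\Lambda^{1/H}S_h+2\eta_2.$$
Thus $S_k\le2H\Lambda\eta_2$. Finally, (2) gives $\mathbb E^\pi q_k^2\le2H\Lambda^2\eta_2$, which is the claim. ∎

The factor lost in (6) is incurred only twice, in Steps 1 and 3. It does not compound over the horizon.

**Theorem 5.4.** *Let $\mathcal X$ be arbitrary, let $\sigma$ be $C^3$ with $\sigma''(0)\ne0$, and let $r_h\le\rho/H$ for $h<H$. Suppose $M$ is complete for sets $\Theta_h$ on which $|\langle\theta,\phi_h\rangle|\le L$, and that the learner can project onto these sets in polynomial time.*

*For a suitable $\eta$, Algorithm 1 with Option V returns an $\epsilon$-optimal policy with probability $1-\delta$. It uses $\mathrm{poly}(H,d,A,B,\Lambda,1/\epsilon,\log(1/\delta))$ episodes and time.*

*Proof.* Each $\hat w_{h+1}$ lies in $\Theta_{h+1}$. By completeness, the regression at step $h$ is therefore well-specified, with some parameter $\bar w_h\in\Theta_h$. Condition on the success of Lemma 5.1 and of all regressions.

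The regression guarantee implies $\mathbb E^{\pi'}|\langle\hat w_h-\bar w_h,\phi_h\rangle|\le\eta$ for every $\pi'\in\Psi$. Hence Lemma 5.3 applies to $u=(\hat w_h-\bar w_h)/(2B\Lambda)$.

The Bellman residual of $f_h=\sigma(\langle\hat w_h,\phi_h\rangle)$ is $\mathcal E_h=\sigma(\langle\hat w_h,\phi_h\rangle)-\sigma(\langle\bar w_h,\phi_h\rangle)$. It follows that
$$\sup_\pi\mathbb E^\pi|\mathcal E_h|\le2B\Lambda^2\big(148\,HdN^2B\Lambda^5\eta\big)^{1/2}.$$
By Lemma 6.2(2), the suboptimality is at most $2H$ times this bound. Since $N$ is logarithmic in $1/\eta$, an inverse-polynomial $\eta$ makes it at most $\epsilon$. ∎

**Models with an intercept.** Suppose $\theta_h^\circ$ is a known interior point of $\Theta_h$ with $\langle\theta_h^\circ,\phi_h\rangle\equiv c$ for every $h$, and $\sigma''(c)\ne0$. The same class is described by the link $\sigma(c+\cdot)$ and the sets $\Theta_h-\theta_h^\circ$. Theorem 5.4 then applies, with Assumption 2.2 and $\Lambda$ read for the shifted link. Every non-affine analytic link has points of nonzero curvature arbitrarily close to zero.

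### 5.4 Entropic risk

For $\beta\ne0$, the entropic objective is $J_\beta(\pi)=\beta^{-1}\log\mathbb E^\pi\exp(\beta\sum_hr_h)$. For $\beta<0$, its Bellman operator need not be convex in the value function.

**Corollary 5.5.** *Let $\mathcal X$ be countable, and replace items 3 and 4 of Assumption 2.2 by the requirement that all rewards are deterministic, linear and bounded by $1$ in absolute value. Suppose that for all $h<H$ and all $\theta$ near zero,*
$$\beta^{-1}\log\mathbb E_{x'\sim P_h}\exp\big(\beta\,m_{h+1,\theta}(x')\big)\in\mathcal L_h.$$
*Then $J_\beta$ can be maximized to within $\epsilon$, with probability $1-\delta$, at cost $\mathrm{poly}(H,d,A,B,e^{|\beta|H},1/\epsilon,\log(1/\delta))$.*

*Proof.* Append the accumulated reward $c$ to the state. At step $h$, let $c$ range over the countable set $C_h\subseteq[-h,h]$ given by $C_1=\{0,1\}$ and
$$C_{h+1}=\{0,1\}\cup\{c+r_h(x,a):c\in C_h,\ x\in\mathcal X,\ a\in\mathcal A\}.$$
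Episodes start with $c=0$. Use the features $(\phi_h,c/H)/\sqrt2$. Evaluating at $c=0$ and $c=1$ shows that the coefficient bound holds with constant $3(B+H)$.

Take $\sigma(s)=(e^{\beta s}-1)/\beta$, and give a single terminal reward $\sigma(c+r_H)$. For any constant $b$ and bounded random variable $m$,
$$g\big(\mathbb E\,\sigma(b+m)\big)=b+\beta^{-1}\log\mathbb E\,e^{\beta m}.$$
The next accumulated reward $c+r_h$ is linear in the new features, so the new MDP is locally complete. It has $\rho=0$, $L=2H$ and $\Lambda=2He^{2|\beta|H}$.

Its expected reward is $\sigma(J_\beta(\pi))$. Apply Theorem 5.2 with accuracy $\epsilon/\Lambda$. ∎

Exponential dependence on $|\beta|H$ already appears in lower bounds for tabular risk-sensitive RL [FYC+20].

## 6 Useful lemmas

### 6.1 Generalized linear regression

The following is a stochastic version of the GLMtron guarantee [KKKS11].

**Lemma 6.1.** *Let $\Theta$ be a closed convex subset of the ball of radius $B\Lambda$. Let $(\phi,Y)$ satisfy $\|\phi\|_2\le1$, $|Y|\le3\Lambda$ and $\mathbb E[Y\mid\phi]=\sigma(\langle w,\phi\rangle)$, where $w\in\Theta$ and $|\langle w,\phi\rangle|\le L$. From $n$ independent samples and $n$ projections onto $\Theta$, one can compute $\hat w\in\Theta$ such that, with probability $1-\delta$,*
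$$\mathbb E\langle\hat w-w,\phi\rangle^2=O\Big(B^2\Lambda^4\sqrt{\log(2/\delta)/n}\Big).$$

*Proof.* Let $\bar\sigma$ agree with $\sigma$ on $[-L,L]$ and continue with slope $1$ outside. Its slopes lie in $[\Lambda^{-1},\Lambda]$. Run projected online gradient descent on $\Theta$ with the vectors
$$\gamma_i=\big(\bar\sigma(\langle w_i,\phi_i\rangle)-Y_i\big)\phi_i,$$
which have norm at most $5B\Lambda^2$. The standard regret bound [Zin03] gives $\sum_i\langle\gamma_i,w_i-w\rangle=O(B^2\Lambda^3\sqrt n)$.

Conditionally on the past, the mean of the $i$th summand is
$$\mathbb E_\phi\Big[\big(\bar\sigma(\langle w_i,\phi\rangle)-\bar\sigma(\langle w,\phi\rangle)\big)\langle w_i-w,\phi\rangle\Big]\ge\Lambda^{-1}\mathbb E_\phi\langle w_i-w,\phi\rangle^2.$$
Each summand has magnitude $O(B^2\Lambda^3)$. Apply Azuma's inequality, and then Jensen's inequality to $\hat w=n^{-1}\sum_iw_i$. ∎

The labels in Algorithm 1 meet the bound on $Y$, since $\rho\le2\Lambda$.

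### 6.2 Performance difference

**Lemma 6.2.**

1. *([KL02]) For any policy $\pi$ and any deterministic Markov policy $\hat\pi$,*
$$J(\pi)-J(\hat\pi)=\sum_h\mathbb E^\pi\big[Q_h^{\hat\pi}(x_h,a_h)-Q_h^{\hat\pi}(x_h,\hat\pi_h(x_h))\big].$$
2. *Let $\hat\pi$ be greedy for bounded functions $f_1,\dots,f_H$. Put $f_{H+1}=0$ and $\mathcal E_h=f_h-r_h-\mathbb E_{P_h}\max_af_{h+1}$. Then*
$$J(\pi^\star)-J(\hat\pi)\le2\sum_h\sup_\pi\mathbb E^\pi|\mathcal E_h|.$$

*Proof of (2).* Telescoping gives $J(\pi)\le\mathbb E\max_af_1(x_1,a)-\sum_h\mathbb E^\pi\mathcal E_h$ for every $\pi$, with equality for $\hat\pi$. Subtract the two statements for $\pi^\star$ and $\hat\pi$. ∎

## A Counterexamples

The two routes in Section 5 use different hypotheses. Neither key lemma survives without its own.

**Proposition A.1.** *Corollary 4.4 can fail on an uncountable state space, even with $H=d=A=2$ and $\sigma=\exp$.*

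*Proof.* The initial state has two actions $\tau\in\{+1,-1\}$, both with feature $e_1$ and reward zero. Action $\tau$ leads to the state $(\tau,\omega)$, where $\omega$ is a uniformly random angle. The two features at that state are
$$\big(\cos\omega+\sin\omega,\ \tau(\cos\omega-\sin\omega)\big)\qquad\text{and}\qquad\big(\sin\omega,\ \tau\cos\omega\big).$$
For $\tau=1$, they form a uniformly random rotation of the pair $(1,1),(0,1)$. For $\tau=-1$, they form its reflection. In both cases, $m_{2,\theta}$ has the same law, which depends only on $\|\theta\|_2$. Every backup thus agrees on the two initial actions, and completeness holds.

Give the terminal reward $\exp(t\langle e_2,\phi_2\rangle)$ and use the rule $\pi_{2,e_1}$. The second coordinate of the chosen feature is $\tau Z$, where almost surely
$$Z=\cos\omega-\sin\omega\cdot\mathbf 1\{\cos\omega>0\}.$$
Direct integration gives $\mathbb EZ=0$ and $\mathbb EZ^3=1/\pi$. The values of the two initial actions therefore differ by
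$$\mathbb E\,e^{tZ}-\mathbb E\,e^{-tZ}=\frac{t^3}{3\pi}+O(t^5),$$
which is nonzero for small $t\ne0$, although their features coincide.

To satisfy Assumption 2.2, rescale the features and add one unreachable first-step state with feature $e_2$. ∎

**Proposition A.2.** *For any odd link, including the identity, there are complete MDPs with $d=B=1$ and $A=2$ in which some policy has $\mathbb E^\pi\phi_H^2=1$, but $\Omega(2^H)$ episodes are needed to observe a nonzero feature with constant probability.*

*Proof.* The first $H-1$ actions descend a binary tree with zero features. One leaf, chosen uniformly at random, is replaced by a fair coin flip between two terminal states whose features are $+1$ and $-1$ under both actions. At each step, also add an unreachable state with feature $1$ that moves to a state with zero features. All rewards are zero.

Since $\sigma(\theta)+\sigma(-\theta)=0$, every backup is zero, so the MDP is complete. Each episode tests only one of the $2^{H-1}$ leaves. ∎

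Thus a cover of the kind given by Lemma 5.3 cannot be found efficiently under linear Bellman completeness alone. The curvature of the link is what makes it possible.
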